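# Optimized Bound Propagation with Global Convergence Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leading neural network verifiers tighten their bounds by gradient ascent on the slopes of a linear relaxation, a method known as α-CROWN. The objective is neither concave nor smooth, and it has been unclear whether the ascent reaches the best bound that the relaxation allows. We show that it can fail on a network with two neurons. We then view the slopes as a policy playing against an adversary, as in robust Markov decision processes, and construct a smooth envelope of the bound that is both sound and gradient dominated. From any initialization, projected gradient ascent on this envelope reaches an ε-optimal bound in $O(\epsilon^{-4})$ steps, and a rescaled step reduces this to $O(\epsilon^{-2})$. The same rates hold when all intermediate bounds are optimized jointly with the output bound. The limit is then the optimal layerwise convex relaxation, known as the convex relaxation barrier.

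## 1 Introduction

Verifying a ReLU network requires a lower bound on its output over a set of inputs. The standard relaxation replaces each neuron by a triangle, which yields a linear program (Ehlers, 2017; Wong & Kolter, 2018). The triangles depend on *intermediate bounds* on the pre-activations. Computing each of these by its own linear program gives the tightest relaxation of this kind, whose value is the *convex relaxation barrier* (Salman et al., 2019).

Solving so many linear programs is expensive, so practical verifiers propagate linear bounds backward through the network (Zhang et al., 2018). Each unstable neuron contributes a free slope, which is tuned by projected gradient ascent (Lyu et al., 2020; Xu et al., 2021). Suitable slopes are known to recover the value of the linear program. Whether gradient ascent finds them has remained unresolved. Xu et al. (2021, Section 3.1) point out that global convergence is not guaranteed. S. Wang et al. (2021, Section 3.3) optimize the slopes of all intermediate bounds jointly and note that this problem is nonconvex. We know of no global guarantee for either version.

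Our approach comes from robust Markov decision processes (RMDPs). Q. Wang, Ho and Petrik (2023) analyze a nonsmooth, nonconvex worst-case return by seeking gradient dominance for a smooth envelope of it. Bound propagation has a similar structure. The slopes act as a policy, while an adversary picks the input and one bounding line at each neuron. We borrow this strategy but none of its theorems, since dominance can fail for general RMDPs (Kitamura et al., 2026).

Our first contribution answers the question for fixed intermediate bounds. Unmodified α-CROWN can stall at a suboptimal local maximum, even from its default initialization. The reason is familiar from reinforcement learning: a neuron with zero occupancy receives no gradient. Our envelope gives every neuron positive occupancy while keeping the bound valid. The resulting method, *Smoothed Slope Ascent* (SSA), converges globally, and its slopes are also near-optimal for the unmodified bound.

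Our second contribution treats the joint problem. There, tightening an intermediate bound can worsen the current output bound, so gradients may push intermediate slopes in the wrong direction. We prove that this cannot happen near stationarity. As a consequence, SSA converges to the barrier, at a rate whose exponent in ε does not depend on the depth.

The closest work is that of Bunel et al. (2020). They parametrize the *primal* relaxation by convex combinations of its lower and upper constraints, and we reuse this device to round points. Their analysis keeps the intermediate bounds fixed and requires smooth constraints, which excludes the ReLU triangle. Their projected gradient method needs a nondegeneracy condition along its iterates. Without that condition, they obtain $O(\epsilon^{-3})$ using an additional escape procedure. Our results cover ReLU, allow the bounds to move, and impose no condition on the iterates. Separately, Gaubert and Vlassopoulos (2025) represent ReLU networks as zero-sum games.

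Our subject is slope optimization itself. Convex solvers can have better worst-case dependence on ε for a single linear program, and we make no claim about empirical speed.

Section 2 gives the setting and the counterexample. Sections 3 and 4 treat fixed and jointly optimized bounds, respectively. Proofs are in the appendix.

**Notation.** We write $a_+=\max\{a,0\}$ and use $\|\cdot\|$ for the Euclidean or spectral norm. Absolute values, inequalities and the product $\odot$ act entrywise.

## 2 Notations and Settings

Consider $n$ neurons in $L$ layers, numbered layer by layer:
$$z=Wh+Ux+b,\qquad h=z_+ .$$
Here $W_{ij}=0$ unless neuron $j$ lies in an earlier layer than neuron $i$, so skip connections are allowed. The input $x$ ranges over a nonempty compact convex set $X$, rescaled to lie in the unit ball. For any pair $(x,h)$, the symbol $z$ means $Wh+Ux+b$. We seek a lower bound on
$$f(x,h)=c^\top h+e^\top x+c_0 .$$

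Intermediate bounds $l_j\le 0\le u_j$ with $l_j<u_j$ define the chord
$$T_j(z)=s_jz+r_j,\qquad s_j=\frac{u_j}{u_j-l_j},\qquad r_j=-l_js_j .$$
The relaxation and its value are
$$\mathcal R=\{(x,h):x\in X,\ (z_j)_+\le h_j\le T_j(z_j)\ \ \forall j\},\qquad \mathrm{LP}(f;l,u)=\min_{\mathcal R}f .$$
A stable neuron has $l_j=0$ or $u_j=0$, and its relaxation is exact.

**Definition 2.1 (Consistency).** The bounds are *consistent* if, for every $j$, the condition $x\in X$ and the constraints of the earlier layers imply $l_j\le z_j\le u_j$.

Bounds from interval arithmetic, bound propagation or linear programming are consistent. Under consistency, a feasible point of the first few layers extends to a point of $\mathcal R$ by setting $h_j=(z_j)_+$ in the remaining layers.

For slopes $\alpha\in[0,1]^n$, the *backward pass* computes, for $j=n,\dots,1$,
$$a_j=c_j+\sum_iW_{ij}\nu_i,\qquad p_j=\varphi(a_j),\qquad q_j=\varphi(-a_j),\qquad \nu_j=\alpha_jp_j-s_jq_j, \tag{1}$$
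and returns
$$g(\alpha)=c_0+b^\top\nu-r^\top q+\psi(e+U^\top\nu). \tag{2}$$
The choice $\varphi(a)=a_+$ and $\psi(w)=\min_{x\in X}w^\top x$ gives the α-CROWN bound, which we call $g_0$. Implementations fix the slopes of stable neurons. With fixed bounds, this amounts to absorbing those neurons into the affine maps.

**Proposition 2.2 (Failure of α-CROWN).** There is a two-neuron network with exact intermediate bounds for which
$$g_0(\alpha)=-\tfrac16+\alpha_2\left(\alpha_1-\tfrac23\right),\qquad \mathrm{LP}=\tfrac16 .$$
The default initialization $(0,0)$ is a local maximizer. From any point with $\alpha_1+\alpha_2<2/3$, projected gradient ascent with step sizes at most one never obtains a bound above $-1/6$.

The relaxation thus proves $f>0$, but the ascent does not. Random restarts do not repair this. For a sum of $m$ independent copies, a uniform initialization avoids the bad region in every copy with probability $(7/9)^m$.

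Our constants depend on $M=(I-|W|)^{-1}=\sum_{i\ge0}|W|^i$. Its norm plays the role of the effective horizon $1/(1-\gamma)$ and can grow exponentially with depth. Let $K\ge2$ be an upper bound on
$$n,\quad \|M\|,\quad \|U\|,\quad \|b\|,\quad \|c\|,\quad \|e\|,\quad |c_0| .$$
For a differentiable function $F$ of the slopes, define
$$\mathcal G_F(\alpha)=\max_{0\le\bar\alpha\le1}\langle\nabla F(\alpha),\bar\alpha-\alpha\rangle .$$
We call $\alpha$ *stationary* if $\mathcal G_F(\alpha)=0$.

## 3 Solving the Problem with Fixed Bounds

In this section the intermediate bounds are fixed and consistent, and we also take $K\ge\|r\|$.

### 3.1 Smoothed Slope Ascent (SSA)

The RMDP analysis uses the Moreau envelope of the whole objective. That is insufficient here, because for small smoothing parameters the local maximizer in Proposition 2.2 is its own proximal point. We therefore smooth each decision of the adversary separately. For $\tau\in(0,1]$, let $g_\tau$ be the bound (1)–(2) with
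$$\varphi(a)=\frac{a+\sqrt{a^2+4\tau^2}}2,\qquad \psi(w)=\min_{x\in X}\Big\{w^\top x+\frac\tau2\big(\|x\|^2-1\big)\Big\}. \tag{3}$$
The first function is the Chen–Harker–Kanzow–Smale smoothing (Chen & Harker, 1993). Up to signs and a constant, the second is the Moreau envelope of the support function of $X$ (Nesterov, 2005). Setting $\tau=0$ recovers $g_0$.

The adversary's response is a forward pass, which we call the *rollout*:
$$x=\mathrm{Proj}_X\!\Big(-\frac{e+U^\top\nu}{\tau}\Big),\qquad \theta_j=\frac{p_j}{p_j+q_j},\qquad h_j=\theta_j\alpha_jz_j+(1-\theta_j)T_j(z_j). \tag{4}$$

**Lemma 3.1 (Soundness and gradient).** For all slopes and all $\tau\in[0,1]$, we have $g_\tau(\alpha)\le\mathrm{LP}(f;l,u)$. For $\tau>0$, with $z$ given by the rollout,
$$\frac{\partial g_\tau}{\partial\alpha_j}=p_jz_j,\qquad \frac{\partial g_\tau}{\partial s_j}=-q_jz_j,\qquad \frac{\partial g_\tau}{\partial r_j}=-q_j .$$

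The first formula has the form of a policy gradient, with occupancy $p_j$ and action values $0$ and $z_j$. The occupancy can vanish in α-CROWN, but it is positive under (3).

We analyze two step rules:

- The *plain* rule uses $\omega_j=1$, and we set $\chi=\tau^2$.
- The *rescaled* rule uses $\omega_j=p_j^{-2}$, and we set $\chi=1$. Like the natural policy gradient (Kakade, 2001), it compensates for small occupancies.

> **Algorithm 1: Smoothed Slope Ascent**
>
> **Input:** smoothed objective $F$, initial slopes $\alpha^{(0)}$, step size $\eta$, number of steps $N$.
>
> **Repeat $N$ times:**
> 1. Run the backward pass (1) and the rollout (4).
> 2. For all $j$ simultaneously, set $\alpha_j\leftarrow\mathrm{Proj}_{[0,1]}\big(\alpha_j+\eta\,\omega_j\,\partial F/\partial\alpha_j\big)$.
>
> **Output:** the last iterate $\alpha^{(N)}$.

In this section $F=g_\tau$. When $X$ is a box or a Euclidean ball, an iteration has the same order of cost as an iteration of α-CROWN.

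### 3.2 Convergence Analysis

The rollout need not belong to $\mathcal R$, because $\alpha_jz_j$ can lie below $(z_j)_+$. We measure this by the *residual*
$$\delta_j=\theta_j\big((z_j)_+-\alpha_jz_j\big)\ge0 .$$
The same quantity measures stationarity. By Lemma 3.1 and $p_j+q_j\ge2\tau$,
$$\mathcal G_{g_\tau}(\alpha)=(p+q)^\top\delta\ge2\tau\|\delta\|_1 . \tag{5}$$
Nearly stationary slopes therefore have a nearly feasible rollout, and rounding that rollout certifies the bound.

**Theorem 3.2 (Gradient dominance).** For every $\alpha$ there is a point $(x,\hat h)\in\mathcal R$ with $|z-\hat z|\le M\delta$ and
$$f(x,\hat h)-g_\tau(\alpha)\le\tau\big(\|r\|_1+\tfrac12\big)+(p+q+M^\top p)^\top\delta . \tag{6}$$
Consequently,
$$\mathrm{LP}-g_\tau(\alpha)\le\tau\big(\|r\|_1+\tfrac12\big)+D\,\mathcal G_{g_\tau}(\alpha),\qquad D=1+\max_j\frac{(M^\top p)_j}{p_j+q_j}\le1+\frac{\|M\|\|p\|}{2\tau}.$$

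The factor $D$ corresponds to the distribution mismatch coefficient of policy gradient theory (Agarwal et al., 2021). There its finiteness requires a coverage assumption, whereas here it follows from the smoothing.

**Theorem 3.3 (Global convergence).** There is a constant $C\le K^{O(1)}$, with an absolute exponent, such that the following holds. For every $\tau\in(0,1]$, every $\eta\in(0,\tau/C]$ and every initialization,
$$0\le\mathrm{LP}-g_\tau(\alpha^{(N)})\le C\tau+\frac{C}{\chi\eta N}.$$
The same inequalities hold with $g_0(\alpha^{(N)})$ in place of $g_\tau(\alpha^{(N)})$.

With $\tau=\epsilon/(2C)$ and $\eta=\tau/C$, the error is at most ε after $K^{O(1)}\epsilon^{-2}$ rescaled steps or $K^{O(1)}\epsilon^{-4}$ plain steps.

## 4 Solving the Joint Problem

We now let the intermediate bounds depend on the slopes. As in S. Wang et al. (2021), each bound has its own slope vector.

### 4.1 The Joint Objective

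There are $2n+1$ *targets* $k$. Target $0$ has objective $f_0=f$ and depth $L+1$. Each neuron $j$ gives two targets $j^-$ and $j^+$, with objectives $z_j$ and $-z_j$, whose depth is the layer of $j$. We write $k\prec k'$ if $k$ has smaller depth than $k'$.

In order of depth, let $B_k$ be the smoothed bound for $f_k$, computed on the earlier layers with slopes $\alpha^k$. The intermediate bounds are
$$l_j=-\varphi(-B_{j^-}),\qquad u_j=\varphi(-B_{j^+}).$$
At $\tau=0$ this is joint α-CROWN, except that stable neurons keep a free slope. The barrier is defined by the same recursion with exact optimization:
$$B_k^\star=\mathrm{LP}(f_k;l^\star,u^\star),\qquad l_j^\star=-(-B^\star_{j^-})_+,\qquad u_j^\star=(-B^\star_{j^+})_+ .$$

**Assumption 4.1.** No pre-activation of the network vanishes identically on $X$. We set $\zeta=\min_j\max_{x\in X}|z_j(x)|>0$ and take $K\ge1/\zeta$.

For $\rho\in\{0,1\}$, consider
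$$F_\rho(\alpha)=B_0+\rho\sum_{k\ne0}B_k ,$$
where $\alpha$ collects all slope vectors. The usual objective is $F_0$. The objective $F_1$ gives weight to every target, as a full-support initial distribution does to every state of an MDP. Algorithm 1 applies to both, with one backward pass and one rollout per target.

### 4.2 Joint Global Optimality

In the next two theorems, $C\le K^{\kappa(L)}$, where $\kappa(L)$ depends only on the depth.

**Theorem 4.2 (Joint gradient dominance).** For all $\tau\in(0,1]$ and all slopes, $B_k\le B_k^\star$ for every target $k$. Moreover:

1. $\sum_k(B_k^\star-B_k)\le C\tau+\dfrac C\tau\,\mathcal G_{F_1}(\alpha)$.
2. If $\mathcal G_{F_0}(\alpha)\le\tau^{11}/C$, then $\sum_k(B_k^\star-B_k)\le C\tau$.

Every stationary point of either objective therefore attains the barrier up to $C\tau$, for all targets at once.

The main difficulty is the sign of the derivative of $F_\rho$ with respect to an intermediate bound. If it is negative, gradient ascent loosens that bound. Our proof establishes positivity by induction from the output toward the input. It then establishes optimality by a second induction in the opposite direction.

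**Theorem 4.3 (Global convergence to the barrier).** Let $\tau\in(0,1]$ and $\eta\in(0,\tau/C]$. From any initialization:

1. SSA on $F_1$ satisfies $\sum_k\big(B_k^\star-B_k(\alpha^{(N)})\big)\le C\tau+\dfrac C{\chi\eta N}$.
2. SSA on $F_0$ satisfies $B_0^\star-B_0(\alpha^{(N)})\le C\tau$ whenever $N\ge\dfrac C{\chi\eta\tau^{20}}$.

On $F_1$, all $2n+1$ bounds are ε-optimal after $O(\epsilon^{-2})$ rescaled steps or $O(\epsilon^{-4})$ plain steps. Part 2 shows that the usual objective also converges in polynomially many steps. We have not optimized its exponent.

### 4.3 Landscape without Smoothing

Letting $\tau\to0$ shows that the unsmoothed objectives can trap an ascent method only at non-strict local maxima, as in Proposition 2.2.

**Corollary 4.4.** Let $\Phi_0$ be either $g_0$ with fixed consistent bounds, or the joint bound $B_0$ at $\tau=0$. Every connected component of a nonempty superlevel set of $\Phi_0$ contains a point of value $\mathrm{LP}$, respectively $B_0^\star$. In particular, every strict local maximizer is global.

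## 5 Conclusion

Gradient ascent on the α-CROWN bound does not always reach the value of its relaxation. A sound smoothing of the backward pass restores global convergence, including when the intermediate bounds are optimized jointly. Open directions include slopes shared among targets, the split constraints of branch and bound, and an empirical study of the method.

## References

- Agarwal, A., Kakade, S., Lee, J., Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- Bunel, R., Hinder, O., Bhojanapalli, S., Dvijotham, K. An efficient nonconvex reformulation of stagewise convex optimization problems. *NeurIPS*, 2020.
- Chen, B., Harker, P. A non-interior-point continuation method for linear complementarity problems. *SIAM J. Matrix Anal. Appl.*, 1993.
- Ehlers, R. Formal verification of piece-wise linear feed-forward neural networks. *ATVA*, 2017.
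- Gaubert, S., Vlassopoulos, Y. ReLU and softplus neural nets as zero-sum turn-based games. arXiv:2512.20582, 2025.
- Kakade, S. A natural policy gradient. *NeurIPS*, 2001.
- Kitamura, T., Ghosh, A., Ayoub, A., Chu, T., Szepesvári, C. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.
- Lyu, Z., et al. Fastened CROWN: Tightened neural network robustness certificates. *AAAI*, 2020.
- Nesterov, Y. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.
- Salman, H., Yang, G., Zhang, H., Hsieh, C.-J., Zhang, P. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*, 2019.
- Wang, Q., Ho, C. P., Petrik, M. Policy gradient in robust MDPs with global convergence guarantee. *ICML*, 2023.
- Wang, S., et al. Beta-CROWN: Efficient bound propagation with per-neuron split constraints for neural network robustness verification. *NeurIPS*, 2021.
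- Wong, E., Kolter, J. Z. Provable defenses against adversarial examples via the convex outer adversarial polytope. *ICML*, 2018.
- Xu, K., et al. Fast and complete: Enabling complete neural network verification with rapid and massively parallel incomplete verifiers. *ICLR*, 2021.
- Zhang, H., Weng, T.-W., Chen, P.-Y., Hsieh, C.-J., Daniel, L. Efficient neural network robustness certification with general activation functions. *NeurIPS*, 2018.

## A Technical Lemmas

We write $A\lesssim A'$ for $A\le K^\kappa A'$. The exponent $\kappa$ is absolute for fixed bounds and may depend on $L$ for the joint problem. It never depends on $\tau$, $\eta$ or the slopes.

For $\tau>0$, put $p=\varphi(a)$ and $q=\varphi(-a)$. Direct calculation gives
$$p-q=a,\qquad pq=\tau^2,\qquad p+q\ge2\tau,\qquad a_+<p\le a_++\tau,$$
$$\varphi'(a)=\frac p{p+q},\qquad 0<\varphi''(a)\le\frac1{4\tau},\qquad (\log\varphi)'(a)=\frac1{p+q}.$$
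The function $\psi$ is 1-Lipschitz. Its gradient is $\mathrm{Proj}_X(-w/\tau)$, which is $1/\tau$-Lipschitz.

Since $|W|$ is nonnegative and nilpotent,
$$v\le|W|v+w\quad\Longrightarrow\quad v\le Mw, \tag{7}$$
and likewise for the transposes. Also $|W|M\le M$ and $\|W\|\le\big\||W|\big\|\le\|M\|$.

**Lemma A.1 (Local smoothness).** Consider two passes with parameters $(\alpha,s,r)$ and $(\alpha',s',r')$, where $\|r\|,\|r'\|\le K$. Let $\Delta$ denote the primed minus the unprimed quantity, and set
$$\xi=\|p\odot\Delta\alpha\|+\|\Delta s\|+\|\Delta r\| .$$

- (a) The norms of $a,p,q,\nu,z,\delta$ and $g_\tau$ are $\lesssim1$.
- (b) $|\Delta g_\tau|,\|\Delta a\|,\|\Delta q\|\lesssim\xi$, and $\|\Delta z\|\lesssim\xi/\tau$.
- (c) If $\|\Delta a\|\le\tau$, then $|\Delta p_j|\lesssim p_j\xi/\tau$ for all $j$.

*Proof.* (a) As a function of $a_j$, the value $\nu_j$ has derivative
$$d_j=\theta_j\alpha_j+(1-\theta_j)s_j\in[0,1]$$
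and has magnitude at most $\tau$ at $a_j=0$. Hence $|\nu|\le|W|^\top|\nu|+|c|+\tau\mathbf 1$. By (7), this bounds $\nu$, and therefore $a,p,q$ and $g_\tau$. The rollout satisfies $h=d\odot z+(1-\theta)\odot r$, so $|z|\le|W||z|+|W|r+|Ux+b|$. This bounds $z$, and $\delta\le|z|$.

(b) Changing first $(\alpha_j,s_j)$ and then $a_j$ gives
$$|\Delta\nu|\le|W|^\top|\Delta\nu|+p\odot|\Delta\alpha|+q\odot|\Delta s| .$$
Thus $\|\Delta\nu\|\lesssim\xi$. The claims for $a,q,g_\tau$ follow, as does $\|\Delta\theta\|,\|\Delta x\|\lesssim\xi/\tau$. Next,
$$\Delta d=\theta\odot\Delta\alpha+(1-\theta)\odot\Delta s+(\alpha'-s')\odot\Delta\theta .$$
Since $\theta_j\le p_j/(2\tau)$, we get $\|\Delta d\|\lesssim\xi/\tau$. Finally,
$$\Delta h=d'\odot\Delta z+z\odot\Delta d+(1-\theta')\odot\Delta r-r\odot\Delta\theta .$$
Substituting into $\Delta z=W\Delta h+U\Delta x$ and applying (7) gives $\|\Delta z\|\lesssim\xi/\tau$.

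(c) We have $|\log(p_j'/p_j)|\le|\Delta a_j|/(2\tau)\le1/2$. Hence $|\Delta p_j|\le p_j|\Delta a_j|/\tau$. ∎

**Lemma A.2 (Ascent).** Let $F$ be a continuously differentiable function of the slopes of at most $2n+1$ passes, each obeying the bounds of Lemma A.1(a). Suppose that
$$\partial F/\partial\alpha^k_j=\lambda_kp^k_jz^k_j\qquad\text{with }|\lambda_k(\alpha)|\lesssim1 .$$
Suppose also that, for some $C_0\lesssim1$,
$$\Big|\frac{\partial F}{\partial\alpha^k_j}(\alpha')-\frac{\partial F}{\partial\alpha^k_j}(\alpha)\Big|\lesssim\frac{p^k_j\,\xi}\tau\qquad\text{whenever }\ \xi=\|p\odot(\alpha'-\alpha)\|\le\frac\tau{C_0}, \tag{8}$$
where $p$ stacks the occupancies at $\alpha$. Define
$$\mathrm{res}(\alpha)=\max_k\ \min\{(\lambda_k)_+,1\}\,\|\delta^k\| .$$
Then there is $C\lesssim1$ such that each SSA step with $\eta\le\tau/C$ satisfies
$$F(\alpha^+)-F(\alpha)\gtrsim\chi\eta\,\mathrm{res}(\alpha)^2 . \tag{9}$$
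If, in addition, a number $F^\star$ satisfies $F^\star-F\lesssim\tau+\mathrm{res}$ everywhere, then $F^\star-F(\alpha^{(N)})\lesssim\tau+1/(\chi\eta N)$.

*Proof.* Put $\Delta\alpha=\alpha^+-\alpha$, $v=p\odot\Delta\alpha$ and $P=\langle\nabla F(\alpha),\Delta\alpha\rangle$. Fix one coordinate, drop its indices, and let $\gamma=\lambda pz$ be its partial derivative. The projection gives
$$|\Delta\alpha|\le\eta\omega|\gamma|,\qquad \gamma\,\Delta\alpha=\min\{\eta\omega\gamma^2,\ \gamma_+-\alpha\gamma\}\ge0 . \tag{10}$$
Under both rules $\omega p^2\lesssim1$. Hence $|v|\lesssim\eta$ and $v^2\le\eta\omega p^2\gamma\Delta\alpha\lesssim\eta\gamma\Delta\alpha$. Summing over coordinates gives $\|v\|\lesssim\eta$ and $\|v\|^2\lesssim\eta P$.

For $C$ large enough, (8) applies along the whole segment from $\alpha$ to $\alpha^+$. Integrating it gives
$$|F(\alpha^+)-F(\alpha)-P|\lesssim\|v\|^2/\tau\lesssim\eta P/\tau .$$
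After enlarging $C$, we obtain $F(\alpha^+)-F(\alpha)\ge P/2$.

Now take a coordinate with $\lambda>0$. We have $|z|\ge\delta$ and $p|z|\ge(p+q)\delta\ge2\tau\delta$. Under either rule, the first term of the minimum in (10) is therefore at least $\chi\eta\lambda^2\delta^2$. The second term is $\lambda(p+q)\delta\ge2\tau\lambda\delta$. Since $\chi\eta\le\tau$ and $\delta\lesssim1$, both terms are $\gtrsim\chi\eta\min\{\lambda,1\}^2\delta^2$. Summing proves (9).

For the last claim, write $F^\star-F\le C_1(\tau+\mathrm{res})$ and set $E_t=F^\star-F(\alpha^{(t)})-C_1\tau$. This sequence is nonincreasing, and there is nothing to prove unless $E_N>0$. In that case, (9) gives $E_{t+1}\le E_t-\beta E_t^2$ for $t<N$, with $\beta\gtrsim\chi\eta$. Thus $1/E_{t+1}\ge1/E_t+\beta$, and $E_N\le1/(\beta N)$. ∎

**Lemma A.3 (Stability of the relaxation).** Let $(l,u)$ and $(l^\star,u^\star)$ be consistent bounds with $l\le l^\star$ and $u\ge u^\star$. Put $m_j=\max\{l^\star_j-l_j,\ u_j-u^\star_j\}$. Then
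$$0\le\mathrm{LP}(f;l^\star,u^\star)-\mathrm{LP}(f;l,u)\le|c|^\top Mm .$$

*Proof.* The affine function $T_j-T_j^\star$ equals $s_j(l_j^\star-l_j)$ at $l_j^\star$ and $(1-s_j)(u_j-u_j^\star)$ at $u_j^\star$. It therefore takes values in $[0,m_j]$ on $[l_j^\star,u_j^\star]$. By consistency, $\mathcal R^\star\subseteq\mathcal R$, which gives the first inequality.

Take a minimizer $(x,h)$ over $\mathcal R$ and write $h_j=\vartheta_j(z_j)_++(1-\vartheta_j)T_j(z_j)$ with $\vartheta_j\in[0,1]$. With the same input, define recursively
$$\hat h_j=\vartheta_j(\hat z_j)_++(1-\vartheta_j)T_j^\star(\hat z_j).$$
Consistency gives $\hat z_j\in[l_j^\star,u_j^\star]$ and $(x,\hat h)\in\mathcal R^\star$, by induction over layers. Moreover $|h_j-\hat h_j|\le|z_j-\hat z_j|+m_j$. By (7), $|h-\hat h|\le Mm$, which gives the second inequality. ∎

## B Proofs of Sections 2 and 3

**Proof of Proposition 2.2.** Take $X=[-1,1]$ and
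$$z_1=\tfrac12(3x-1),\qquad z_2=h_1-\tfrac23,\qquad f=h_2-z_1+\tfrac56 .$$
The exact ranges are $[-2,1]$ and $[-\frac23,\frac13]$, and they are consistent. The default rule sets $\alpha_j=0$ when $u_j<|l_j|$, which holds for both neurons.

The pass gives $a_2=1$, $a_1=\alpha_2$ and $q=0$. Hence
$$g_0=\tfrac56-\tfrac23\alpha_2+\min_{z_1\in[-2,1]}(\alpha_1\alpha_2-1)z_1=-\tfrac16+\alpha_2\left(\alpha_1-\tfrac23\right).$$
We have $g_0(1,1)=1/6$, and the network takes this value at $x=1$. By soundness, $\mathrm{LP}=1/6$.

On the triangle $\alpha_1+\alpha_2<2/3$, we have $g_0\le-1/6=g_0(0,0)$. A step of size $\eta\le1$ maps a point of this triangle to
$$\Big(\alpha_1+\eta\alpha_2,\ \big(\alpha_2+\eta(\alpha_1-\tfrac23)\big)_+\Big).$$
If the second coordinate is zero, the new sum is at most $\alpha_1+\alpha_2$. Otherwise the sum changes by $\eta(\alpha_1+\alpha_2-\frac23)\le0$. The triangle is therefore invariant. ∎

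**Proof of Lemma 3.1.** Define
$$J(x)=c_0+b^\top\nu-r^\top q+(e+U^\top\nu)^\top x .$$
We use $p-q=c+W^\top\nu$ and $\nu=\alpha\odot p-s\odot q$. For every pair $(x,h)$, these give the following analogue of the performance difference identity:
$$f(x,h)=J(x)+\sum_j\Big[p_j(h_j-\alpha_jz_j)+q_j\big(T_j(z_j)-h_j\big)\Big]. \tag{11}$$
Indeed, the sum equals $(c+W^\top\nu)^\top h-\nu^\top z+r^\top q=c^\top h-\nu^\top(Ux+b)+r^\top q$. On $\mathcal R$, every bracket is nonnegative and $J(x)\ge g_\tau$. This proves soundness.

For the gradient, freeze $(x,h)$ at the rollout and differentiate (11) with respect to $(\alpha,s,r)$. Because $x=\nabla\psi(e+U^\top\nu)$, we have $\mathrm dg_\tau=\mathrm dJ(x)$. Also $\mathrm dp_j=\theta_j\,\mathrm da_j$ and $\mathrm dq_j=-(1-\theta_j)\,\mathrm da_j$. The coefficient of $\mathrm da_j$ in the $j$th bracket is
$$\theta_j(h_j-\alpha_jz_j)-(1-\theta_j)\big(T_j(z_j)-h_j\big),$$
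which vanishes by (4). What remains is
$$0=\mathrm dg_\tau+\sum_j\big(-p_jz_j\,\mathrm d\alpha_j+q_jz_j\,\mathrm ds_j+q_j\,\mathrm dr_j\big).\qquad∎$$

**Proof of Theorem 3.2.** Keep $x$ and $\theta$ from the rollout, and define recursively
$$\hat h_j=\theta_j(\hat z_j)_++(1-\theta_j)T_j(\hat z_j).$$
If the earlier layers are feasible, consistency gives $\hat z_j\in[l_j,u_j]$. On that interval the chord lies above the ReLU, so neuron $j$ is feasible too. Hence $(x,\hat h)\in\mathcal R$.

The rollout obeys the same recursion with $\delta_j$ subtracted, and the map $\hat z_j\mapsto\hat h_j$ is 1-Lipschitz. Thus $|h-\hat h|\le|W||h-\hat h|+\delta$. By (7), $|z-\hat z|\le|W|M\delta\le M\delta$.

Now apply (11) at $(x,\hat h)$. The $j$th bracket equals
$$p_j\big((\hat z_j)_+-\alpha_j\hat z_j\big)+\frac{2p_jq_j}{p_j+q_j}\big(T_j(\hat z_j)-(\hat z_j)_+\big).$$
The function $z\mapsto z_+-\alpha_jz$ is 1-Lipschitz, so the first term is at most $(p_j+q_j)\delta_j+p_j|z_j-\hat z_j|$. The second term is at most $\tau r_j$, because $2p_jq_j/(p_j+q_j)\le\tau$ and $0\le T_j(\hat z_j)-(\hat z_j)_+\le r_j$.

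Finally, $x$ attains the minimum in $\psi$, so $J(x)\le g_\tau+\tau/2$. Summing gives (6). The second statement follows from (5) and $\mathrm{LP}\le f(x,\hat h)$. ∎

**Proof of Theorem 3.3.** Apply Lemma A.2 with a single pass and $\lambda=1$. Condition (8) follows from Lemma A.1, since $|\Delta(p_jz_j)|\le|\Delta p_j||z_j'|+p_j|\Delta z_j|$. Inequality (6) gives $\mathrm{LP}-g_\tau\lesssim\tau+\mathrm{res}$. This proves the claim for $g_\tau$.

To pass to $g_0$, compare the smoothed and unsmoothed passes at the same slopes. For a fixed $a_j$, smoothing changes $\nu_j$ by $(\alpha_j-s_j)(\varphi(a_j)-(a_j)_+)$, which has magnitude at most $\tau$. Hence $|\Delta\nu|\le|W|^\top|\Delta\nu|+\tau\mathbf 1$, and $\|\Delta\nu\|,\|\Delta q\|\lesssim\tau$. Smoothing changes $\psi$ by at most $\tau/2$. Therefore $|g_\tau-g_0|\lesssim\tau$. ∎

## C Proofs of Section 4

**Basic properties.** Each target's objective has coefficients bounded by $K$. The following facts hold for $\tau\in[0,1]$, by induction on depth.

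First, soundness shows that every feasible point of the earlier layers satisfies $B_{j^-}\le z_j\le-B_{j^+}$. Since $\varphi(-B)+B=\varphi(B)$, such a point satisfies
$$z_j-l_j\ge\varphi(B_{j^-}),\qquad u_j-z_j\ge\varphi(B_{j^+}). \tag{12}$$
The bounds are thus consistent for all slopes. The interval $[l_j,u_j]$ contains $0$ and all true values of $z_j$, so $u_j-l_j\ge\zeta$. The barrier bounds have the same two properties.

Second, $r_j\le u_j\le|B_{j^+}|+1$. Applying Lemma A.1(a) one layer at a time gives $|B_k|,\|l\|,\|u\|,\|r\|\lesssim1$. Lemma A.1 therefore holds for every pass, with $K$ replaced by a power of $K$ that depends only on $L$. Also $B_k^\star\lesssim1$, since $B_k^\star$ is at most a true value of $f_k$.

Third, suppose the bounds of the earlier layers contain the barrier bounds. Lemmas 3.1 and A.3 then give $B_k\le\mathrm{LP}(f_k;l,u)\le B_k^\star$. Since $\varphi(a)\ge a_+$, the next bounds also contain the barrier bounds. Hence
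$$\mathrm{gap}_k:=B_k^\star-B_k\ge0\qquad\text{for all }k.$$

From now on $\tau>0$.

**Lemma C.1 (Forward induction).** We have $\sum_k\mathrm{gap}_k\lesssim\tau+\max_k\|\delta^k\|$.

*Proof.* Since $\varphi(a)\le a_++\tau$, we have $l_j^\star-l_j\le\tau+\mathrm{gap}_{j^-}$ and $u_j-u_j^\star\le\tau+\mathrm{gap}_{j^+}$. Lemma A.3 and (6) then give
$$\mathrm{gap}_k=\big[B_k^\star-\mathrm{LP}(f_k;l,u)\big]+\big[\mathrm{LP}(f_k;l,u)-B_k\big]\lesssim\sum_{k'\prec k}\mathrm{gap}_{k'}+\tau+\|\delta^k\| .$$
Induct over the $L+1$ depths. ∎

**Lemma C.2 (Joint gradient).** Both $F_0$ and $F_1$ satisfy the gradient formula and condition (8) of Lemma A.2. The weights are
$$\lambda_0=1,\qquad \lambda_k=\rho+\sum_{k'\succ k}\lambda_{k'}\Gamma_{k'k}\quad(k\ne0), \tag{13}$$
where
$$\Gamma_{k'j^-}=\frac{\varphi'(-B_{j^-})\,q^{k'}_j\,u_j}{(u_j-l_j)^2}\,\big(u_j-z^{k'}_j\big),\qquad \Gamma_{k'j^+}=\frac{\varphi'(-B_{j^+})\,q^{k'}_j\,|l_j|}{(u_j-l_j)^2}\,\big(z^{k'}_j-l_j\big). \tag{14}$$

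*Proof.* By Lemma 3.1, a change in the $j$th chord changes $B_{k'}$ directly by $-q_j^{k'}\,\mathrm dT_j(z_j^{k'})$. At fixed $z$,
$$\frac{\partial T_j(z)}{\partial l_j}=-\frac{u_j(u_j-z)}{(u_j-l_j)^2},\qquad \frac{\partial T_j(z)}{\partial u_j}=\frac{|l_j|(z-l_j)}{(u_j-l_j)^2}.$$
Thus $\Gamma_{k'k}$ is the direct derivative of $B_{k'}$ with respect to $B_k$. The chain rule gives (13) and $\partial F_\rho/\partial\alpha^k_j=\lambda_kp_j^kz_j^k$. Since $u_j-l_j\ge\zeta$, we have $|\Gamma_{k'k}|\lesssim1$, and hence $|\lambda_k|\lesssim1$.

Now compare two slope collections with $\xi=\|p\odot\Delta\alpha\|$. The quantities $s_j$, $r_j$, $u_j/(u_j-l_j)^2$ and $l_j/(u_j-l_j)^2$ are functions of $(l_j,u_j)$. Their Lipschitz constants are $\lesssim1$ on the convex region where $u_j-l_j\ge\zeta$ and $|l_j|,|u_j|\lesssim1$.

By forward induction with Lemma A.1(b), we obtain
$$|\Delta B_k|,\ \|\Delta a^k\|,\ \|\Delta q^k\|\lesssim\xi,\qquad \|\Delta z^k\|\lesssim\xi/\tau .$$
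Together with $\varphi''\le1/(4\tau)$, this gives $|\Delta\Gamma_{k'k}|\lesssim\xi/\tau$. Backward induction in (13) gives $|\Delta\lambda_k|\lesssim\xi/\tau$. If $\xi\le\tau/C_0$ for a large enough $C_0\lesssim1$, then Lemma A.1(c) applies to every pass, and (8) follows. ∎

**Lemma C.3 (Backward induction).** There is $C\lesssim1$ such that:

1. For $\rho=1$, we have $\sum_k\mathrm{gap}_k\lesssim\tau+\mathrm{res}$.
2. For $\rho=0$, if $\mathrm{res}\le\tau^{10}/C$, then $\sum_k\mathrm{gap}_k\lesssim\tau$.

*Proof.* By Theorem 3.2, the rollout of target $k'$ has a feasible rounding with $\|z^{k'}-\hat z^{k'}\|\le K\|\delta^{k'}\|$. The rounded point satisfies (12).

*Part 1.* The fractions in (14) are nonnegative and $\lesssim1$. Hence $\Gamma_{k'k}\ge-C_1\|\delta^{k'}\|$ for some $C_1\lesssim1$.

Assume $\mathrm{res}\le1/C$. We show that $\lambda_k\ge1/2$ for all $k$, in order of decreasing depth. This holds for $k=0$. If it holds for all $k'\succ k$, then $\|\delta^{k'}\|\le2\,\mathrm{res}$ for those targets. By (13),
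$$\lambda_k\ge1-2C_1\,\mathrm{res}\sum_{k'\succ k}\lambda_{k'}\ge\tfrac12$$
for a large enough $C\lesssim1$. Thus $\|\delta^k\|\le2\,\mathrm{res}$ for every $k$, and Lemma C.1 applies. If instead $\mathrm{res}>1/C$, then $\sum_k\mathrm{gap}_k\lesssim1\lesssim\mathrm{res}$.

*Part 2.* For $|a|\lesssim1$, we have $\varphi(a)=\tau^2/\varphi(-a)\gtrsim\tau^2$, and hence also $\varphi'(a)\gtrsim\tau^2$. Each fraction in (14) has three such factors in its numerator, so it is $\gtrsim\tau^6$. The margins in (12) are $\gtrsim\tau^2$. Consequently there are constants $1\le C_2,C_3\lesssim1$ such that
$$\|\delta^{k'}\|\le\tau^2/C_2\quad\Longrightarrow\quad\Gamma_{k'k}\ge\tau^8/C_3\ \text{ for all }k\prec k' .$$

Assume $\mathrm{res}\le\tau^{10}/(C_2C_3)$. We show that $\lambda_k>0$ and $\|\delta^k\|\le\tau^2/C_2$, in order of decreasing depth. Both claims hold for $k=0$. If they hold for all $k'\succ k$, then every term of the sum in (13) is positive. Therefore $\lambda_k\ge\Gamma_{0k}\ge\tau^8/C_3$, and
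$$\|\delta^k\|\le C_3\,\mathrm{res}/\tau^8\le\tau^2/C_2 .$$
Lemma C.1 completes the proof. ∎

**Proof of Theorem 4.2.** We showed above that $B_k\le B_k^\star$. The gap $\mathcal G_{F_\rho}$ is a sum of nonnegative contributions, one from each target. A target with $\lambda_k>0$ contributes $\lambda_k(p^k+q^k)^\top\delta^k\ge2\tau\lambda_k\|\delta^k\|$. Hence $\mathrm{res}\le\mathcal G_{F_\rho}/(2\tau)$, and both parts follow from Lemma C.3. ∎

**Proof of Theorem 4.3.** Part 1 follows from Lemmas A.2, C.2 and C.3(1), with $F^\star=\sum_kB_k^\star$.

For part 2, sum (9) over the iterations and use $|B_0|\lesssim1$. Some $t<N$ then satisfies $\mathrm{res}(\alpha^{(t)})^2\lesssim1/(\chi\eta N)$. For $N\ge C/(\chi\eta\tau^{20})$ with $C$ large enough, Lemma C.3(2) applies at this iterate, so $B_0^\star-B_0(\alpha^{(t)})\lesssim\tau$. By (9), later steps do not decrease $B_0$. ∎

**Proof of Corollary 4.4.** Let $\Phi_\tau$ be the smoothed objective, and let $\Phi^\star$ be $\mathrm{LP}$ or $B_0^\star$. Then $\Phi_0\le\Phi^\star$. The map $(\tau,\alpha)\mapsto\Phi_\tau(\alpha)$ is continuous on a compact set, since the denominators $u_j-l_j$ stay bounded away from zero. Hence $\Phi_\tau\to\Phi_0$ uniformly.

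Let $Z$ be a component of $S=\{\Phi_0\ge v\}$, and suppose it contains no point of value $\Phi^\star$. In a compact metric space, a component is the intersection of the clopen sets containing it. By compactness, there is a relatively clopen set $Z'$ with $Z\subseteq Z'\subseteq S$ and $\max_{Z'}\Phi_0<\Phi^\star$.

Choose a compact neighborhood $V$ of $Z'$ in the slope box with $V\cap S=Z'$. Then $\max_V\Phi_0<\Phi^\star$, and $\Phi_0<v$ on the boundary of $V$ relative to the box. For small $\tau$, a maximizer of $\Phi_\tau$ over $V$ avoids this boundary, so it is stationary. By Theorem 3.2 or Theorem 4.2(2), its value is at least $\Phi^\star-C\tau$. Letting $\tau\to0$ gives $\max_V\Phi_0\ge\Phi^\star$, a contradiction.

Finally, a strict local maximizer is an isolated point of its own superlevel set. It is therefore a component, and has value $\Phi^\star$. ∎
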